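\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\def\RR{\mathbb{R}}
\def\N{\mathcal{N}}
\def\eps{\varepsilon}

\begin{document}

\title{Nerve theorems for attractors of threshold-linear networks\\ with clique covers or dense covers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A combinatorial threshold-linear network (CTLN) is a recurrent network defined by a directed graph. Egas Santander et al.\ covered such graphs by directional graphs and showed that the nerve of the cover constrains the fixed points. In simulations they saw activity travel along the nerve, even when backward edges invalidate their theorems, and they asked for nerve theorems about the dynamics. We prove theorems of this kind. Suppose that the components of the cover are cliques of equal size, each treated uniformly by the rest of the graph, that the nerve is triangle-free, and that along every edge a strict majority of the downstream clique projects back. Then, for all legal parameters, the network has an attractor, in Conley's sense, whose basin is homotopy equivalent to the nerve. On every trajectory in this basin, the set of components receiving positive input eventually follows a directed walk in the nerve. For almost every such trajectory, the walk can stop only at a sink. The majority threshold is sharp, and the theorem covers the clique chain and the clique grids that prompted the question. For nerves with triangles and nearly complete feedback, we obtain a basin with the homotopy type of the clique complex of the nerve. This topological conclusion also holds for arbitrary components that are sufficiently large and densely connected.
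\end{abstract}

\section{Introduction}

A simple directed graph $G$ defines a combinatorial threshold-linear network (CTLN) \cite{MDIC}, with one neuron for each vertex. The firing rates obey
\begin{equation}\label{eq:ctln}
\frac{dx}{dt}=-x+[Wx+\theta]_+,\qquad
W_{aa'}=\begin{cases}0&\text{if }a'=a,\\ -1+\eps&\text{if }a'\to a,\\ -1-\delta&\text{otherwise,}\end{cases}
\end{equation}
where $[\cdot]_+=\max\{0,\cdot\}$ and the state space is the nonnegative orthant. The parameters are \emph{legal} if $\theta>0$, $\delta>0$ and $0<\eps<\delta/(1+\delta)$. The aim of the theory is to read the dynamics from the graph. Most of its theorems, however, are about fixed points \cite{CGM,PLCM}, and the step from fixed points to trajectories usually rests on simulation.

Egas Santander, Ebli, Patania, Sanderson, Burtscher, Morrison and Curto \cite{nerve} proposed an approach to large networks modeled on the nerve of a good cover in topology. They partition the neurons into components $\nu_1,\dots,\nu_n$, so that any two components joined by an edge induce a \emph{directional} graph. The \emph{nerve} $\N$ has a vertex for each component and an edge for each of these graphs. Their theorems restrict the fixed points of $G$ in terms of $\N$, under a \emph{splitting condition} that forbids backward edges wherever the nerve branches.

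Their last experiment breaks this condition. They place a $5$-clique at each vertex of a directed grid, and let four of its five neurons project backward along each incoming edge. Many fixed points then appear in places that the nerve theorems would exclude, and yet the activity still travels along the nerve. They leave as an open question how to turn this observation into nerve theorems for the dynamics \cite[Section 5.2]{nerve}. The analogy with topology suggests a second question. The classical nerve theorem gives a homotopy equivalence between a space and a nerve. Is there a space attached to the network that has the homotopy type of $\N$?

We answer both questions for \emph{clique covers}. In these covers the components are cliques of a common size $m$, and each edge $i\to j$ of the nerve has a set of neurons in $\nu_j$ that project back to all of $\nu_i$ (Definition~\ref{def:cover}). Our main result, Theorem~\ref{thm:majority}, assumes that $\N$ is triangle-free and that each feedback set has more than $m/2$ neurons. For all legal parameters, it gives an attractor whose basin $B$ satisfies
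\[
B\simeq\N,
\]
and it shows that every trajectory in $B$ follows a directed walk in $\N$. This attractor is usually not minimal. It contains the smaller attractors seen in simulations, along with saddles and connecting orbits. We list its fixed points: there is a stable one at each sink of the nerve, and the others are saddles at the branch vertices. Their indices add up to $\chi(\N)$. Thus the topology of the grid requires fixed points at places where the splitting condition would rule them out. If the feedback sets have $k\le m/2$ neurons, the homotopy equivalence fails for a nerve with seven vertices (Theorem~\ref{thm:sharp}).

Two further theorems allow triangles in the nerve. When feedback is nearly complete, there is a basin homotopy equivalent to the clique complex of $\N$, again for all legal parameters (Theorem~\ref{thm:flag}). If $\N$ has no directed $3$-cycle, this is the directed flag complex used to study connectomes \cite{Reimann}. The same topological conclusion holds for arbitrary components, provided they are large and densely connected to an extent that depends on the parameters (Theorem~\ref{thm:dense}). None of our hypotheses bounds the number of components.

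Earlier rigorous results on trajectories include convergence to fixed points for symmetric networks \cite{HSS}, convergence for CTLNs of acyclic graphs and of acyclic graphs feeding into symmetric ones \cite{Lienkaemper}, and periodic orbits in small or cyclically symmetric networks \cite{BCRR}. Covers whose nerve is a cycle were studied through their fixed points in \cite{PLCM}. Clique complexes occur as the permitted sets of certain symmetric networks \cite{CDI}. Closest in spirit are the realizations of directed graphs as heteroclinic or excitable networks \cite{AP13,ACL,AP21}, in which the equations and parameters are chosen to fit the graph. Here the model is given, and the main theorem holds throughout its parameter range.

Section~\ref{sec:prelim} fixes terminology and recalls some facts about attractors. Section~\ref{sec:covers} introduces clique covers and reduces their dynamics to an equation on the nerve. The four nerve theorems are stated and then proved in Section~\ref{sec:theorems}. Section~\ref{sec:applications} applies them, starting with the examples of \cite{nerve}.

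\section{Preliminaries}\label{sec:prelim}

\subsection{Graph theory terminology}

A directed graph is \emph{oriented} if it has no bidirectional edges. Two vertices are \emph{adjacent} if there is an edge between them in either direction. For a nerve $\N$, the words degree, triangle and clique refer to the underlying undirected graph. A clique of neurons in $G$ has all edges in both directions. A directed cycle is \emph{terminal} if each of its vertices has out-degree one.

Let $\N$ have vertex set $[n]=\{1,\dots,n\}$. For $p\in\RR^n_{\ge0}$, put
\[
\varphi_i(p)=\sum_{k\ne i,\ k\text{ not adjacent to }i}p_k,\qquad F(p)=\sum_i p_i\,\varphi_i(p).
\]
The \emph{clique complex} $X(\N)$ is the set of probability vectors supported on a clique, or equivalently those with $F(p)=0$. If $\N$ is triangle-free, then $X(\N)$ is $\N$ viewed as a topological space.

\subsection{Background on attractors}

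Following Conley \cite{Conley}, an \emph{attractor} is a nonempty compact invariant set that uniformly attracts one of its neighborhoods. Its \emph{basin} is the open set of points that converge to it. An attractor has the same shape, and hence the same \v{C}ech cohomology, as its basin \cite{KR}. Our statements about basins therefore describe the attractors too.

A flow on $\RR^N$ is \emph{dissipative} if some bounded set absorbs every bounded set. Its bounded complete orbits then form an attractor $\mathcal G$ that attracts every point.

\begin{lemma}[trapping regions]\label{lem:basin}
Let $\Psi_t$ be a dissipative flow on $\RR^N$, and let $P,P'$ be closed, convex, forward invariant sets containing $\mathcal G$. Let $R\subseteq P$ be nonempty, closed and forward invariant. Suppose that, for some $t>0$, the set $\Psi_t(R)$ lies in the interior of $R$ relative to $P$. Then the bounded complete orbits in $R$ form an attractor $A$. If $B$ is its basin in $\RR^N$, the inclusions $R\to B$ and $P'\cap B\to B$ are weak homotopy equivalences.
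\end{lemma}

\begin{proof}
The compact set $R\cap\mathcal G$ is a trapping region in $\mathcal G$, so $A$ is an attractor for the flow on $\mathcal G$. An attractor within an attractor is an attractor \cite{Conley}. Limit sets of points of $R$ lie in $A$, so $R\subseteq B$. Since $A=\Psi_t(A)$, the set $R$ is a neighborhood of $A$ in $P$.

Choose $r>0$ such that the $r$-neighborhood $O$ of $A$ satisfies $O\subseteq B$ and $O\cap P\subseteq R$. Given a map of pairs $(D^q,\partial D^q)\to(B,R)$, apply the flow until its image lies in $O$. Then move each point along a segment to its nearest point in $P$. This fixes $P$ and, by convexity, does not increase the distance to $A$. The map has been deformed into $R$ through maps of pairs, so $R\to B$ is a weak equivalence. The same argument applies to $P'\cap B$.
\end{proof}

A basin in the orthant has the homotopy type of a CW complex. By Whitehead's theorem, it is homotopy equivalent to any finite complex to which it is weakly equivalent.

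We will work with the inputs $y=Wx+\theta$ as well as the rates, a standard change of variables \cite{MF}. Consider the system
\begin{equation}\label{eq:xy}
\frac{dx}{dt}=-x+[y]_+,\qquad \frac{dy}{dt}=-y+\theta+W[y]_+.
\end{equation}
It is dissipative: $W\le0$ gives an eventual upper bound for $y$, which in turn gives a lower bound for $y$ and bounds for $x$. The difference $y-Wx-\theta$ decays like $e^{-t}$. Hence the convex set
\[
P'=\{(x,y)\mid x\ge0,\ y=Wx+\theta\}
\]
is forward invariant and contains every bounded complete orbit. On $P'$, the system \eqref{eq:xy} is the CTLN.

\section{Clique covers}\label{sec:covers}

\begin{definition}[clique cover]\label{def:cover}
Let $\N$ be an oriented graph on $[n]$. A \emph{clique cover} of $G$ with nerve $\N$ is a partition of the neurons into $m$-cliques $\nu_1,\dots,\nu_n$, with a \emph{feedback set} $\psi_{ij}\subsetneq\nu_j$ for each edge $i\to j$ of $\N$. For each such edge, $G$ contains all edges from $\nu_i$ to $\nu_j$ and all edges from $\psi_{ij}$ to $\nu_i$. There are no other edges between components.
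\end{definition}

In the language of \cite{nerve}, each graph $G|_{\nu_i\cup\nu_j}$ is directional, because a neuron of $\nu_j\setminus\psi_{ij}$ graphically dominates every neuron of $\nu_i$. Conversely, every simply-added partition into equal cliques whose adjacent pairs are directional has this form. Indeed, ruling out the support $\nu_i$ by domination forces all the forward edges, and ruling out $\nu_i\cup\nu_j$ forces $\psi_{ij}\ne\nu_j$. We do not impose the splitting condition.

For a solution of \eqref{eq:xy}, define the total input to a component and its positive part by
\[
v_i=\sum_{a\in\nu_i}y_a,\qquad Y_i=[v_i]_+,\qquad S=\sum_iY_i.
\]
We call $i$ \emph{driven} if $v_i>0$. We call a state \emph{synchronous} if $y$ is constant on each component. Put
\[
\gamma=\eps+\delta,\qquad g=m\gamma,\qquad \kappa=\frac{1-\eps}{\gamma},\qquad s=\frac{\eps}{m\gamma},\qquad b_{ij}=1-\frac{|\psi_{ij}|}{m}.
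\]
Legal parameters satisfy $\eps<\delta$, so $0<s<\frac1{2m}$, while $b_{ij}\ge\frac1m$. Finally, define a \emph{level} and a \emph{cost} by
\[
\ell=\frac{\theta-(1-\eps)S}{\gamma},\qquad c_i=sY_i+\sum_{j:\,i\to j}b_{ij}Y_j+\varphi_i(Y).
\]

\begin{lemma}[nerve equation]\label{lem:reduce}
Along any solution of \eqref{eq:xy}, differences of inputs within a component decay at least as fast as $e^{-\eps t}$. Writing a prime for $g^{-1}\,d/dt$, synchronous solutions satisfy
\begin{equation}\label{eq:nerve}
v_i'=g^{-1}[-v_i]_++\ell-c_i,\qquad i\in[n].
\end{equation}
Every solution satisfies \eqref{eq:nerve} up to a continuous error term that tends to zero.
\end{lemma}

\begin{proof}
Two neurons $a,a'\in\nu_i$ receive the same weights from all other neurons. Thus
\[
\tfrac{d}{dt}(y_a-y_{a'})=-(y_a-y_{a'})+(1-\eps)\big([y_a]_+-[y_{a'}]_+\big),
\]
which proves the first claim. It follows that $[y_a]_+=Y_i/m+O(e^{-\eps t})$ for $a\in\nu_i$.

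The number $\frac1m\sum_{a\in\nu_i,\,a'\in\nu_j}W_{aa'}$ is $-(m-1)(1-\eps)$ if $j=i$. It is $-m(1-\eps)$ if $j\to i$, it is $-m(1-\eps+\gamma b_{ij})$ if $i\to j$, and it is $-m(1-\eps+\gamma)$ otherwise. Summing the equation for $y$ over $\nu_i$ gives $dv_i/dt=-v_i+Y_i+g(\ell-c_i)$, up to the stated error.
\end{proof}

A driven component therefore gains input when its cost is below the level. Fixed points of the CTLN are synchronous and correspond to equilibria of \eqref{eq:nerve}. At an equilibrium, $c_i\ge\ell$ for all $i$, with equality when $i$ is driven. Changing $\theta$ only rescales solutions. For any $\lambda>0$, we may thus take $\theta=1-\eps+\gamma\lambda$, so that
\begin{equation}\label{eq:level}
\ell=\lambda-\kappa(S-1).
\end{equation}

Call a nonempty closed set $K\subseteq\RR^n$ \emph{trapping} if each solution of \eqref{eq:nerve} that starts in $K$ lies in the interior of $K$ for all sufficiently small positive times.

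\begin{lemma}[from the nerve to the network]\label{lem:lift}
If $K$ is trapping, then the bounded complete orbits of the CTLN with $v\in K$ form an attractor whose basin $B$ is weakly homotopy equivalent to $K$. The basin contains all synchronous states with $v\in K$. Every trajectory in $B$ has $v(t)\in K$ for all large $t$.
\end{lemma}

\begin{proof}
Since $K$ is closed, it is forward invariant. The time-$t$ maps are homeomorphisms, so its interior is forward invariant too, and they map $K$ into its interior for every $t>0$. Apply Lemma~\ref{lem:basin} to \eqref{eq:xy}, with $P$ the subspace of synchronous states and $P'$ as above. Take $R=\{(x,y)\in P\mid v\in K\}$, which is the product of $K$ with a Euclidean space. The last claim holds because the values of $v$ on the attractor form a compact subset of the interior of $K$.
\end{proof}

\section{Nerve theorems for attractors}\label{sec:theorems}

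\subsection{Nerve theorems}

We first say what it means for activity to follow the nerve. The definition is in terms of inputs. By Lemma~\ref{lem:reduce}, the neurons of a component that is not driven obey $dx_a/dt=-x_a$, up to an exponentially small error.

\begin{definition}[following a walk]
A trajectory \emph{follows} a finite or infinite directed walk $i_0\to i_1\to\cdots$ in $\N$ if there are times $t_0<t_1<\cdots$, tending to infinity when the walk is infinite, with the following properties.
\begin{enumerate}
\item From time $t_p$ to time $t_{p+1}$, or forever if $i_p$ is the last vertex, $i_p$ is driven and every other driven vertex is adjacent to it.
\item At time $t_{p+1}$, only $i_p$ and $i_{p+1}$ are driven, and $v_{i_{p+1}}>2v_{i_p}$.
\end{enumerate}
\end{definition}

A pair $(i,J)$ is \emph{admissible} if either $J$ is a set of at least two out-neighbors of $i$, or $i$ is a sink and $J=\emptyset$.

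\begin{theorem}[majority feedback]\label{thm:majority}
Let $G$ have a clique cover with triangle-free nerve $\N$, and suppose that $|\psi_{ij}|>m/2$ for every edge. For all legal parameters, the CTLN has an attractor whose basin $B$ has the following properties.
\begin{enumerate}
\item $B$ is homotopy equivalent to $\N$.
\item $B$ contains one fixed point $x^{i,J}$ for each admissible pair, and no others. The support of $x^{i,J}$ is $\nu_i\cup\bigcup_{j\in J}\nu_j$. It is stable if $J=\emptyset$, and otherwise it is a hyperbolic saddle with $|J|-1$ unstable directions.
\item Every trajectory in $B$ either follows an infinite directed walk, or follows a finite directed walk and converges to some $x^{i,J}$, where $i$ is the last vertex.
\item Almost every trajectory in $B$ follows a walk that is infinite or ends at a sink.
\item For every terminal cycle of $\N$, there is a periodic orbit in $B$ that follows the cycle.
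\end{enumerate}
\end{theorem}

The majority cannot be lowered, for any clique size or any choice of parameters. The next statement includes the case $k=0$, in which the splitting condition holds.

\begin{theorem}[sharpness]\label{thm:sharp}
Let $\N$ be the triangle-free graph $1\to\{2,3\}\to4\to\{5,6\}\to7$. Let $G$ have a clique cover with nerve $\N$ whose feedback sets all have size $k\le m/2$. For all legal parameters, the CTLN has no attractor whose basin is homotopy equivalent to $\N$.
\end{theorem}

When feedback is nearly complete, the triangles and larger cliques of the nerve are filled in.

\begin{theorem}[clique complex of the nerve]\label{thm:flag}
Let $G$ have a clique cover whose nerve $\N$ has maximum degree $\Delta\ge1$. Suppose that every edge satisfies
\[
1-\frac{|\psi_{ij}|}{m}\le\frac1{48(\Delta+1)^{7/2}}.
\]
For all legal parameters, the CTLN has an attractor whose basin is homotopy equivalent to $X(\N)$.

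Suppose also that $\N$ has no directed $3$-cycle and that all feedback sets have the same size. Then, along every orbit in this attractor, the component with the largest input is unique except at isolated times, and it can change from $i$ to $j$ only if $i\to j$.
\end{theorem}

The topological conclusion does not depend on synchrony. In our last theorem, the components need not be cliques or have equal sizes, and the degrees of the nerve are unrestricted.

\begin{theorem}[dense covers]\label{thm:dense}
Partition the neurons of $G$ into sets $\nu_1,\dots,\nu_n$, each of size at least $m$. Let $\N$ be the graph in which distinct $i,j$ are adjacent when some edge joins $\nu_i$ and $\nu_j$, and suppose that its cliques have at most $r$ vertices. Whenever $i$ and $j$ are equal or adjacent, suppose that each neuron of $\nu_j$ sends edges to all but at most $\rho|\nu_i|$ of the other neurons in $\nu_i$. If the parameters are legal and
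\[
\alpha:=\frac{1+\eps+\delta}{\eps}\left(\rho+\frac{1+\delta}{(1-\eps)(\eps+\delta)m}\right)<\frac1{18r},
\]
then the CTLN has an attractor whose basin is homotopy equivalent to $X(\N)$. On this attractor, the shares $p_i=\sum_{a\in\nu_i}x_a/\sum_ax_a$ of the total firing rate satisfy $F(p)\le3\alpha$.
\end{theorem}

\subsection{Proof of the majority feedback theorem}

We attach a polyhedral cell $K_i\subseteq\RR^n$ to each vertex of the nerve. Lemma~\ref{lem:cells} shows that these cells form a good cover of their union, with nerve $\N$. Lemma~\ref{lem:trap} shows that a solution can leave $K_i$ only through the cell of an out-neighbor of $i$. Lemmas~\ref{lem:equilibria} and~\ref{lem:stay} describe the solutions that never leave.

If $\N$ has no edges, each $\nu_i$ supports a stable fixed point, and the set of these points is the required attractor. We may therefore assume that $\N$ has an edge, which forces $m\ge3$. Use \eqref{eq:level} with $\lambda=\frac13$, and put
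\[
\bar b=\frac12-\frac1{2m},\qquad \eta=\frac1{12mn(1+\kappa)},\qquad \zeta=\frac{\kappa\eta}2.
\]
The majority hypothesis says that $b_{ij}\le\bar b$. Note that $s<\frac16$, $\bar b\ge\frac13$ and $s+\bar b<\frac12$.

Fix a vertex $i$, and call its neighbors \emph{leaves}. An \emph{in-leaf} $k\to i$ has weight $\beta_k=b_{ki}$, and an \emph{out-leaf} has weight $\beta_k=0$. A leaf is \emph{heavy} if $\beta_k>\frac13$. Put $\tilde\beta_k=\min\{\beta_k,\frac13\}$. All vertices other than $i$ and its leaves are \emph{far}.

Suppose that no far vertex is driven, and let $T=S-Y_i$. No two leaves are adjacent, so
\begin{equation}\label{eq:costs}
c_i\le sY_i+\bar bT,\qquad c_k=T-(1-s)Y_k+\beta_kY_i\ \ (k\text{ a leaf}),\qquad c_k\ge Y_i\ \ (k\text{ far}).
\end{equation}
For an in-leaf $h$ we have $T-Y_h\ge\sum_jb_{ij}Y_j$, and hence
\begin{equation}\label{eq:inleaf}
c_h-c_i\ge(\beta_h-s)Y_i+sY_h.
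\end{equation}
For a set $J$ of leaves, let $T_J=\sum_{k\in J}Y_k$ and
\[
\Phi_J=(|J|-1+s)\,T_J+(1-T_J)\sum_{k\in J}\tilde\beta_k-\frac{|J|}3.
\]
If $S\ge1$, then $T-T_J+\beta_kY_i\ge\tilde\beta_k(1-T_J)$. Summing over $k\in J$ gives
\begin{equation}\label{eq:Phi}
\sum_{k\in J}\big(c_k-\tfrac13\big)\ge\Phi_J.
\end{equation}

\begin{definition}[cells]
The cell $K_i$ is the set of $v\in\RR^n$ such that:
\begin{enumerate}
\item[(C1)] no far vertex is driven, and at most one heavy leaf is driven;
\item[(C2)] $S\ge1+\eta$;
\item[(C3)] $Y_i\ge\frac13$, and $Y_h\le Y_i$ for every in-leaf $h$;
\item[(C4)] $\Phi_J\le0$ for every set $J$ of at least two driven leaves.
\end{enumerate}
Each cell is a finite union of closed convex polyhedra. Let $K=\bigcup_iK_i$.
\end{definition}

For $|J|\ge2$, the function $\Phi_J$ is increasing in $T_J$ and is positive at $T_J=\frac23$. If $J$ contains a heavy leaf, it is already positive at $T_J=\frac12$. So in $K_i$,
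\begin{equation}\label{eq:two}
\text{two or more driven leaves force }T<\tfrac23,\text{ and force }T<\tfrac12\text{ if one of them is heavy.}
\end{equation}

\begin{lemma}[the cells form a good cover]\label{lem:cells}
The set $K$ is homotopy equivalent to $\N$. If $v\in K_i$ and $Y_i=\frac13$, then exactly one leaf $j$ is driven, and it satisfies $i\to j$, $Y_j>\frac23$ and $v\in K_j$.
\end{lemma}

\begin{proof}
For $u\in[0,1]$, subtract $uY_k$ from each leaf coordinate $v_k$ and add $uT$ to $v_i$. This preserves (C1)--(C4), and deforms $K_i$ onto the convex set $\{v_i\ge1+\eta,\ v_k\le0\text{ for }k\ne i\}$. So $K_i$ is contractible.

Cells of nonadjacent vertices are disjoint. Since $\N$ has no triangles, no three cells meet. For the same reason, if $i\to j$ then
\[
K_i\cap K_j=\{\tfrac13\le v_i\le v_j,\ \ v_i+v_j\ge1+\eta,\ \ v_k\le0\text{ for }k\ne i,j\},
\]
which is nonempty and convex. The cells are subcomplexes of a triangulation of $K$, and all their nonempty intersections are contractible. The classical nerve theorem \cite{Bjorner} now gives $K\simeq\N$.

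If $Y_i=\frac13$, then $T>\frac23$ by (C2). By \eqref{eq:two}, exactly one leaf $j$ is driven. It is an out-leaf by (C3), and the formula above shows that $v\in K_j$.
\end{proof}

The next lemma is the main step. Its estimates use the level only through \eqref{eq:level}, which is why they hold for all legal parameters.

\begin{lemma}[a cell has only one kind of exit]\label{lem:trap}
Let $v(t)$ satisfy \eqref{eq:nerve} up to a continuous error of size at most $\zeta$ in each coordinate. If $v(0)\in K_i$ and $Y_i(0)>\frac13$, then $v(t)$ lies in the interior of $K_i$ for all sufficiently small $t>0$.
\end{lemma}

\begin{proof}
All quantities are evaluated at time $0$ unless we say otherwise. By (C2), $\ell+\zeta<\frac13$. Let $M$ be the set of driven leaves. Let $I$ consist of $M$ and all $k$ with $v_k=0$ and $v_k'\ge0$. Coordinates outside $I\cup\{i\}$ are negative for small $t>0$.

Each $k\in I\setminus M$ has $c_k\le\ell+\zeta<\frac13$. A far vertex has $c_k\ge Y_i>\frac13$, and a heavy leaf with $Y_k=0$ has $c_k\ge\beta_kS>\frac13$. So $I$ consists of leaves, at most one of them heavy. It now suffices to show that, for small $t>0$, the inequalities (C2) and (C3) are strict and $\Phi_J<0$ for all $J\subseteq I$ with $|J|\ge2$. These conditions, with $v_k<0$ outside $I\cup\{i\}$, define an open subset of $K_i$.

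\emph{Condition (C3).} If $Y_h=Y_i$ for an in-leaf $h$, then \eqref{eq:inleaf} gives $(Y_i-Y_h)'\ge\frac1{3m}-2\zeta>0$.

\emph{Condition (C4).} First let $J\subseteq M$. If $\Phi_J=0$, then \eqref{eq:Phi} gives
\[
T_J'\le\sum_{k\in J}(\ell+\zeta-c_k)<-\Phi_J=0,
\]
so $\Phi_J$ becomes negative. Now let $J\not\subseteq M$, and put $J_0=J\cap M$. Then $T_J=T_{J_0}$, and
\[
\Phi_J=\Phi_{J_0}+\sum_{k\in J\setminus J_0}\Big(T_J+\tilde\beta_k(1-T_J)-\tfrac13\Big).
\]
Each term of the sum is at most $c_k-\frac13<0$. We claim that $\Phi_{J_0}\le0$. This is (C4) if $|J_0|\ge2$, and it is trivial if $J_0=\emptyset$. If $J_0=\{h\}$, then $T_J\le c_k<\frac13$ for any $k\in J\setminus J_0$. So $\Phi_{J_0}+\frac13=sT_J+\tilde\beta_h(1-T_J)$ is a convex combination of two numbers that are at most $\frac13$. In all cases $\Phi_J<0$ already at time $0$.

\emph{Condition (C2).} Suppose that $S=1+\eta$. We claim that
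\begin{equation}\label{eq:budget}
\sum_{k\in M\cup\{i\}}\big(c_k-\tfrac13\big)\le-\frac1{6m}+n\eta.
\end{equation}
If $M=\emptyset$, this follows from $c_i=sS<S/6$. If $M=\{k\}$, it follows from $c_i+c_k\le(s+\bar b)S<S/2$.

Let $|M|\ge2$. Put $e=\beta_h-\frac13$ if $M$ contains a heavy leaf $h$, and $e=0$ otherwise. Substitute $Y_i=1-T+\eta$ in \eqref{eq:costs} and use $\Phi_M\le0$. The left side of \eqref{eq:budget} is then at most
\[
(e+s)(1-T)+\bar bT-\tfrac13+n\eta.
\]
If $e=0$, then $T<\frac23$, and the first two terms add up to at most $\frac s3+\frac{2\bar b}3<\frac13-\frac1{6m}$. Otherwise $T<\frac12$ and $e+s<\frac16$, and they add up to at most $\frac1{12}+\frac{\bar b}2=\frac13-\frac1{4m}$. This proves \eqref{eq:budget}.

Coordinates with $v_k=0$ contribute nonnegatively to the right derivative of $S$. Since $\ell=\frac13-\kappa\eta$, that derivative is at least
\[
\frac1{6m}-n\big((1+\kappa)\eta+\zeta\big)>\frac1{6m}-\frac1{8m}>0.\qedhere
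\]
\end{proof}

\begin{lemma}[fixed points]\label{lem:equilibria}
For each admissible pair $(i,J)$, the cell $K_i$ contains a unique equilibrium $v^{i,J}$ whose driven set is $\{i\}\cup J$. The corresponding fixed point $x^{i,J}$ has the stability stated in Theorem~\ref{thm:majority}.
\end{lemma}

\begin{proof}
Let $d=|J|\ge2$ and $b_J=\sum_{j\in J}b_{ij}<d(\frac12-s)$. The driven vertices have equal costs exactly when
\[
Y_j=u\ \ (j\in J),\qquad Y_i=\frac{d-1+s-b_J}{s}\,u.
\]
The common cost is $(d-1+s)u$, and it equals $\ell$ for a unique $u>0$. Since $s<\frac16$,
\[
\frac{Y_i}u>\frac{d/2-1}{s}+d+1\ge4d-5>d.
\]
Every other vertex has cost at least $\min\{T,Y_i\}=du>\ell$. Setting $v_k=g(\ell-c_k)<0$ for those vertices gives an equilibrium.

We have $S>5(d-1)u$, so $\ell<S/4$. By \eqref{eq:level}, this gives $(\kappa+\frac14)(S-1)>\frac1{12}$, and (C2) follows. Conditions (C1) and (C3) are clear. Condition (C4) holds because $\Phi_{J'}\le|J'|(\ell-\frac13)$ for $J'\subseteq J$. For a sink, $\ell=sS<S/4$ and all other costs are at least $S/m>\ell$, so the same conclusions hold.

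No input vanishes at $x^{i,J}$, so the CTLN is linear nearby. Silent neurons contribute the eigenvalue $-1$, and differences within active cliques contribute $-\eps$. The other eigenvalues are $g$ times those of \eqref{eq:nerve} on the driven coordinates. For a sink, there is only $-(\kappa+s)$. For $d\ge2$, differences of leaves in $J$ grow at rate $1-s$, which gives $d-1$ positive eigenvalues. On the invariant subspace where these leaves have a common value $u$, the pair $(Y_i,u)$ has the matrix
\begin{equation}\label{eq:matrix}
-\begin{pmatrix}\kappa+s&\kappa d+b_J\\ \kappa&\kappa d+d-1+s\end{pmatrix}.
\end{equation}
Its trace is negative. Its determinant is positive because $b_J<d/2\le d-1$. So it is stable.
\end{proof}

\begin{lemma}[solutions that stay in a cell]\label{lem:stay}
Let $v(t)$ be a solution of \eqref{eq:nerve} that lies in $K_i$ for all $t\ge0$. The set $J$ of out-leaves with the largest coordinate does not depend on $t$. The pair $(i,J)$ is admissible, and $v(t)\to v^{i,J}$.
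\end{lemma}

\begin{proof}
The solution is bounded, by dissipativity. For two out-leaves, \eqref{eq:costs} shows that $(v_j-v_k)'$ is a bounded multiple of $v_j-v_k$. So their order is preserved, and $J$ is constant. Derivatives of Lipschitz functions below are taken almost everywhere.

\emph{Step 1: the in-leaves switch off.} Suppose that some in-leaves are driven at arbitrarily large times. Choose one of them, $h$, with the largest weight, and consider times after which no other kind of in-leaf is driven. Put $f_h=\ell-T-\beta_hY_i$. By \eqref{eq:costs}, each driven leaf has $Y_k'\ge f_h$, and $Y_i'\ge f_h+(\beta_h-s)/3$. Whenever $f_h\ge0$, the derivative
\[
f_h'=-(1+\kappa)T'-(\kappa+\beta_h)Y_i'
\]
is therefore at most a fixed negative number. So $f_h\le0$ from some time on. After that, $v_h'\le(1-s)v_h$ whenever $v_h>0$, and $v_h$ cannot pass from zero to a positive value. Hence $h$ is driven at all large times. But then \eqref{eq:inleaf} gives $(Y_i-Y_h)'\ge(\beta_h-s)/3$, which contradicts boundedness.

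We may now assume that no in-leaf is ever driven. If $i$ is a sink, then $Y_i'=\ell-sY_i$ is a stable linear equation, and the result follows. Assume that $i$ has an out-leaf.

\emph{Step 2: some out-leaf stays on.} Whenever $\ell\le0$ we have $S'\le-sS$, so $\ell>0$ from some time on. When $T=0$, every out-leaf then has $v_j'\ge\ell>0$. Thus $T$ cannot return to zero once it is positive. Nor can $T$ vanish forever, since $\ell$ would converge to a positive limit. We may assume that $T>0$ at all times.

\emph{Step 3: no more out-leaves switch on.} Put
\[
f=\ell-T,\qquad Q=\sum_{j:\,i\to j}(1-b_{ij})Y_j\le(1-s)T,\qquad \mu=1+\kappa.
\]
Let $d=d(t)\ge1$ be the number of driven leaves, and let $q\le d$ be the sum of $1-b_{ij}$ over them. Each of them satisfies $Y_j'=f+(1-s)Y_j$, so
\[
T'=df+(1-s)T,\qquad Q'=qf+(1-s)Q,\qquad Y_i'=f+Q-sY_i.
\]
With $H=\mu(1-s)T+\kappa(Q-sY_i)$, we obtain
\[
f'=-(\mu d+\kappa)f-H,\qquad H'=\big(\mu(1-s)d+\kappa q-\kappa s\big)f+(1-s)H+\kappa s(Y_i-Q).
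\]
Since $H\ge\mu(Q-Y_i)$, the last term is at least $-\kappa sH/\mu$. In terms of $Z=H+\mu f$, this gives
\begin{align*}
(-f)'&=-(\mu d-1)(-f)+Z,\\
Z'&\ge-\big(\kappa+s+\kappa s/\mu\big)Z+\big(\mu s(d-1)+\kappa(\mu d-q)\big)(-f).
\end{align*}
The coefficients are bounded and the off-diagonal ones are nonnegative. Hence the quadrant $\{f\le0,\ Z\ge0\}$ is forward invariant.

If $f$ is ever positive, it must return to zero, since otherwise $T$ would grow exponentially. At the first return, the first equation forces $Z\ge0$. So $f\le0$ from some time on. As in Step 1, no leaf can then become driven.

\emph{Step 4: convergence.} The set of driven leaves is now eventually constant and nonempty. Differences between driven leaves grow at rate $1-s$, so boundedness forces them to vanish. This set is therefore $J$. If $J=\{j\}$, then
\begin{equation}\label{eq:edge}
(Y_j-Y_i)'=sY_i+(b_{ij}-s)Y_j\ge s/3,
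\end{equation}
which again contradicts boundedness. So $|J|\ge2$, and the driven coordinates obey the stable linear system with matrix \eqref{eq:matrix}. They converge to those of $v^{i,J}$. The other coordinates then converge by \eqref{eq:nerve}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:majority}]
By Lemma~\ref{lem:cells}, every point of $K$ lies in a cell $K_i$ with $Y_i>\frac13$. So $K$ is trapping, by Lemma~\ref{lem:trap}. Lemma~\ref{lem:lift} gives the attractor, and part~1 follows from Lemma~\ref{lem:cells}. A fixed point in $B$ has $v\in K$, so part~2 follows from Lemmas~\ref{lem:equilibria} and~\ref{lem:stay}.

For part~3, take a trajectory in $B$. Choose $t_0$ such that $v(t_0)\in K$ and the error in \eqref{eq:nerve} is at most $\zeta$ from then on. Choose $i_0$ with $v(t_0)\in K_{i_0}$ and $Y_{i_0}(t_0)>\frac13$. By Lemma~\ref{lem:trap}, $v$ stays in $K_{i_0}$ until the first time $t_1$ at which $Y_{i_0}=\frac13$. By Lemma~\ref{lem:cells}, it then lies in $K_{i_1}$, where $i_0\to i_1$, $Y_{i_1}>\frac23$, and no third vertex is driven. We continue in this way. Since $v'$ is bounded, the differences $t_{p+1}-t_p$ for $p\ge1$ are bounded below. The trajectory thus follows a directed walk.

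Suppose that the walk ends at $i$, and let $\Omega$ be the limit set of the trajectory. Every orbit in $\Omega$ is synchronous and has $v\in K_i$ at all times. By Lemma~\ref{lem:stay}, it converges to some $x^{i,J}$. Choose $x^{i,J}\in\Omega$ with $|J|$ minimal.

We use the Butler--McGehee lemma \cite{FW}: if a limit set properly contains a hyperbolic fixed point, it contains another point of the unstable manifold of that fixed point. Suppose that $\Omega\ne\{x^{i,J}\}$, and consider the orbit of such a point. At very negative times, the leaves in $J$ are larger than all other out-leaves. They are not all equal, because \eqref{eq:matrix} is stable. By Lemma~\ref{lem:stay}, the orbit converges to some $x^{i,J'}\in\Omega$ with $J'\subsetneq J$, a contradiction. So the trajectory converges to $x^{i,J}$.

A trajectory that converges to a saddle eventually lies in a proper affine subspace determined by that saddle. The flow maps are bi-Lipschitz, so these trajectories form a null set. This proves part~4.

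For part~5, attach to each edge $i\to j$ of the terminal cycle the convex set
\[
\Sigma_{ij}=\{v_j=v_i+\tfrac13,\ \ v_i+v_j\ge1+\eta,\ \ v_k\le0\text{ for }k\ne i,j\}\subseteq K_j.
\]
Let $j\to k$ be the next edge. No pair $(j,J)$ is admissible, so a solution starting in $\Sigma_{ij}$ reaches $Y_j=\frac13$ in finite time. At that time $v_k-v_j>\frac13$. At the first time when $v_k-v_j=\frac13$, we have $v_k\ge\frac23$, so $v\in\Sigma_{jk}$ by \eqref{eq:two}. This crossing is transverse by \eqref{eq:edge}, and so it defines a continuous map $\Sigma_{ij}\to\Sigma_{jk}$.

Compose these maps around the cycle. The box $[-C',C]^n$ is forward invariant if $C\ge m\theta$ and $C'$ is large enough, and we may choose it to meet $\Sigma_{ij}$. Brouwer's theorem gives a fixed point of the composition in this intersection. The resulting periodic solution of \eqref{eq:nerve} determines a periodic orbit of the CTLN in $B$, through \eqref{eq:xy}.
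\end{proof}

\subsection{Proof of sharpness}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Here $b_{ij}=b\in[\frac12,1]$ for every edge. Consider an equilibrium of \eqref{eq:nerve}, and put $T=Y_2+Y_3$ and $Z=Y_5+Y_6+Y_7$. Then
\[
c_1=sY_1+bT+Y_4+Z,\qquad \frac{c_2+c_3}2=\frac{1+s}2\,T+bY_4+Z,\qquad c_4\le Y_1+sY_4+Z.
\]
If $Y_1>0$, then $c_1$ is the smallest cost. Comparing it with the second expression gives $Y_1\le T/2$. Comparing it with the third gives $T/2\le bT\le(1-s)Y_1$. These are incompatible, so $Y_1=0$. Now $Y_2>0$ would give $c_2>c_4$, so $Y_2=0$, and likewise $Y_3=0$. The same argument on the vertices $4,5,6,7$ gives $Y_4=Y_5=Y_6=0$. The only fixed point is therefore supported on $\nu_7$. It is stable, as in Lemma~\ref{lem:equilibria}.

Let $A$ be any attractor of the CTLN. It is also an attractor in the ambient Euclidean space, since the orthant contains $\mathcal G$. By the converse Lyapunov theorem \cite{LSW}, there is a smooth nonnegative function, proper on the basin, that vanishes exactly on $A$ and has negative derivative along the flow elsewhere. A sublevel set at a positive level is a compact manifold with boundary, and the vector field points inward along the boundary. By Lemma~\ref{lem:basin}, this manifold is homotopy equivalent to the basin in the orthant. By the Poincar\'e--Hopf theorem, its Euler characteristic is $1$ if it contains the fixed point and $0$ otherwise. But $\chi(\N)=7-8=-1$.
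\end{proof}

\subsection{Proof of the clique complex theorem}

When $s$ and all $b_{ij}$ are set to zero, \eqref{eq:nerve} is symmetric and has the energy $F(Y)+\ell^2/\kappa$, of the type introduced by Hopfield \cite{Hopfield}. We add a term that makes the estimates independent of $\kappa$, and a constraint that keeps the activity in one neighborhood.

\begin{proof}[Proof of Theorem~\ref{thm:flag}]
Put
\[
D=\Delta+1,\qquad \Lambda=\frac1{2D},\qquad \lambda=\frac1{12D^{3/2}},\qquad b=\frac{\lambda}{4D^2},
\]
and use \eqref{eq:level}. The hypothesis says that $s<b_{ij}\le b$. Writing $\varphi_k=\varphi_k(Y)$, we have $c_k=\varphi_k+e_k$ with $0\le e_k\le bS$. Define
\[
w=\max\big(\{\ell\}\cup\{\varphi_k\mid k\text{ driven}\}\big),\qquad E=F(Y)+\frac{\ell^2-\lambda^2}{\kappa},\qquad L=E+\frac{w^2}{8D}.
\]
Note that $(\ell^2-\lambda^2)/\kappa=(1-S)(\lambda+\ell)$. Let $K$ be the set on which
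\[
\ell\ge0,\qquad \max_kY_k\ge\Lambda,\qquad L\le\lambda^2,
\]
and $Y_j+Y_k\le\Lambda$ for all distinct nonadjacent driven vertices $j,k$. It is closed, since $w$ is lower semicontinuous.

\emph{Step 1: bounds on $K$.} The condition $L\le\lambda^2$ gives $S\ge1-\lambda>\frac12$. It also gives $\ell\le\sqrt{8D}\,\lambda<\Lambda/2$, since either $S\ge1$ and $\ell\le\lambda$, or $S<1$ and $w^2\le8D\lambda^2$.

Let $i$ maximize $Y_i$. Every other driven vertex is adjacent to $i$. So $\varphi_i=0$, at most $D$ vertices are driven, and $Y_i\ge S/D>\Lambda$. A driven vertex $k$ with a driven non-neighbor satisfies $Y_k\le\min\{\Lambda,w\}$. Hence $w\le\frac12$ and $F(Y)\le Dw^2$.

Suppose now that $L=\lambda^2$. If $S\le1$, then $w\ge\ell\ge\lambda$. If $S>1$, then $(S-1)\lambda\le2Dw^2-\lambda^2$. In both cases $\lambda^2\le2Dw^2$ and $S\le1+2Dw^2/\lambda\le2Dw/\lambda$. Therefore
\begin{equation}\label{eq:small}
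w>0\quad\text{and}\quad bS\le\frac{w}{2D}\qquad\text{when }L=\lambda^2.
\end{equation}

\emph{Step 2: $K$ is trapping.} Start at a point of $K$ with driven set $M$. Let $I$ consist of $M$ and all $k$ with $v_k=0$ and $\varphi_k\le\ell$. Coordinates outside $I$ are negative for small $t>0$. Since $\ell<\Lambda$, each vertex of $I$ is equal or adjacent to $i$, so $|I|\le D$.

Define $w_I$ and $L_I$ like $w$ and $L$, with the fixed set $I$ in place of the driven set. They are continuous, and they agree with $w$ and $L$ at time $0$. It suffices to show that, for small $t>0$, we have $\ell>0$, $L_I<\lambda^2$, and $Y_j+Y_k<\Lambda$ for nonadjacent $j,k\in I$. We use right derivatives at time $0$.

If $\ell=0$, then $S'\le-sS$, so $\ell'>0$. Let $j,k\in I$ be nonadjacent. If $k\notin M$, then $Y_j+Y_k\le\varphi_k<\Lambda$. If both lie in $M$ and $Y_j+Y_k=\Lambda$, then $(Y_j+Y_k)'\le2\ell-\Lambda<0$.

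It remains to treat $L=\lambda^2$. Put $z_k=\varphi_k-\ell$, so that $E'=2\sum_kz_kY_k'$. The terms with $k\notin M$ are nonpositive. Thus
\[
E'\le-2\sum_{k\in M}z_k(z_k+e_k)\le-\sum_{k\in M}z_k^2+Db^2S^2\le-\frac{w^2}2+\frac{w^2}8.
\]
The last inequality uses \eqref{eq:small}, $z_i=-\ell$, and $\ell^2+(w-\ell)^2\ge w^2/2$.

Each $\varphi_k$ has derivative at most $D\ell\le Dw$. If $\ell=w$, then $S'\ge\ell-DbS>0$, so $\ell'<0$. Hence $w_I'\le Dw$, and
\[
L_I'\le-\frac{w^2}2+\frac{w^2}8+\frac{w^2}4<0.
\]

\emph{Step 3: the homotopy type of $K$.} For $0\le u\le\Lambda$, put
\[
S_u=\sum_k[v_k-u]_+\ge S-Du>0,\qquad v_k^u=(v_k-u)\,\frac{S}{S_u}.
\]
This deformation preserves $S$ and does not enlarge the driven set. It does not increase any $Y_k$ that is at most $S/D$. So it does not increase $F(Y)$, $w$, or the sum of two nonadjacent driven coordinates. The largest coordinate remains at least $S/D$. Thus $v^u\in K$.

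Let $K_0\subseteq K$ be the set on which the driven vertices form a clique. The deformation preserves $K_0$ and ends in $K_0$, so $K\simeq K_0$. When the driven set is a clique, $F(Y)=0$, and membership in $K$ says only that $S$ lies in a certain interval containing $1$. The straight-line deformation from $v$ to $[v]_+$ therefore retracts $K_0$ onto a copy of the product of $X(\N)$ with this interval. Lemma~\ref{lem:lift} gives the first claim.

\emph{Step 4: the direction of motion.} Orbits in the attractor are synchronous and have $v\in K$. Suppose that $i$ and $j$ both have the largest input. They are adjacent, say $i\to j$, and every other driven vertex $k$ is adjacent to both. If $j\to k$, then $i\to k$, because there is no directed $3$-cycle. Since all edges have the same value of $b_{ij}$,
\[
(v_j-v_i)'=c_i-c_j\ge b_{ij}Y_j>0.
\]
Ties are therefore isolated in time. The tied vertices form a transitive tournament. Its source has the largest input just before the tie, and its sink has the largest input just after.
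\end{proof}

\subsection{Proof of the dense cover theorem}

Here the neurons of a component need not synchronize, so we work with \eqref{eq:ctln} directly. The following estimate makes the result independent of the size of the nerve.

\begin{lemma}[a gap below the average]\label{lem:gap}
Suppose that the cliques of $\N$ have at most $r$ vertices. If $p$ is a probability vector with $F(p)\le\frac1{6r}$, then $\varphi_*:=\min_i\varphi_i(p)\le\frac23F(p)$.
\end{lemma}

\begin{proof}
The Motzkin--Straus theorem \cite{MS} states that $\sum_iz_i^2+F(z)\ge(\sum_iz_i)^2/r$ for every $z\ge0$. Take $z_i=\min\{p_i,\varphi_*\}$ and $Z=\sum_iz_i$. Since $\varphi_*\le F(p)$,
\[
\frac{Z^2}r\le\varphi_*Z+F(p)\le\frac{Z+1}{6r}.
\]
So $Z\le\frac12$, which means that $\sum_i[p_i-\varphi_*]_+\ge\frac12$.

For every $k$, the difference $\varphi_k-\varphi_*$ is at least the sum of $[p_i-\varphi_*]_+$ over the non-neighbors $i\ne k$ of $k$. This is clear if some term is nonzero, and otherwise it follows from the definition of $\varphi_*$. Averaging with weights $p_k$ gives
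\[
F(p)-\varphi_*\ge\sum_i[p_i-\varphi_*]_+\,\varphi_i\ge\frac{\varphi_*}2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
In this proof, $y=Wx+\theta$, $S=\sum_ax_a$ and $U=\sum_a[y_a]_+$. Put
\[
S_-=\frac{\theta}{1+\delta},\qquad S_+=\frac{\theta}{1-\eps},\qquad \rho_1=\rho+\frac{S_+}{S_-\gamma m},\qquad \xi=\frac{\gamma\rho_1S_+}{\eps},
\]
so that $\alpha=(1+\gamma)\rho_1/\eps$.

We begin with bounds on the total activity; compare \cite[Chapter 9]{Lienkaemper}. If $y_a>0$, then $dy_a/dt\le\theta-(1-\eps)U-\eps y_a$. So $dU/dt\le-\eps U$ whenever $U\ge S_+$. We also have $dS/dt=U-S$, and $dS/dt\ge\theta-(1+\delta)S$ whenever $x\ge0$ and $S\le S_-$. The convex set
\[
P_0=\{x\ge0\mid U\le S_+,\ S_-\le S\le S_+\}
\]
is therefore forward invariant and contains all bounded complete orbits.

Let $h_a$ be the total rate of the neurons other than $a$ that send no edge to $a$. Then
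\[
y_a=\theta-(1-\eps)S+(1-\eps)x_a-\gamma h_a.
\]
For $a\in\nu_i$ we have $h_a\ge S\varphi_i(p)$. By the density hypothesis, the average of $h_a$ over $\nu_i$ is at most $S(\varphi_i(p)+\rho)$. The average of $y_a$ over any component is at most $U/m$. Applying these two bounds to a component that attains $\varphi_*$ gives $\theta-(1-\eps)S\le\gamma S(\varphi_*+\rho_1)$ on $P_0$. Hence
\begin{equation}\label{eq:select}
y_a\le(1-\eps)x_a+\gamma S\big(\rho_1+\varphi_*-\varphi_i(p)\big)\qquad(a\in\nu_i).
\end{equation}
In particular, $dx_a/dt\le\eps(\xi-x_a)$. So the convex set $P=\{x\in P_0\mid x_a\le\xi\text{ for all }a\}$ is also forward invariant and contains all bounded complete orbits.

On $P$, \eqref{eq:select} shows that a neuron of $\nu_i$ has positive input only if $\varphi_i(p)\le\varphi_*+\alpha$. It follows that
\[
\frac{d}{dt}F(p)=\frac2S\sum_i\sum_{a\in\nu_i}[y_a]_+\big(\varphi_i(p)-F(p)\big)\le\frac{2U}S\big(\varphi_*+\alpha-F(p)\big).
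\]
Let $Q$ be the set of probability vectors with $F\le\frac1{6r}$, and let $R=\{x\in P\mid p\in Q\}$. By Lemma~\ref{lem:gap}, the last bracket is at most $\alpha-F(p)/3$ on $R$. It is negative on and near the level $F=\frac1{6r}$, so $R$ is forward invariant. Moreover, $\int_0^tU/S\ge t-\log(S_+/S_-)$. Thus $[F(p)-3\alpha]_+$ tends to zero, uniformly on $R$. Lemma~\ref{lem:basin} now gives an attractor on which $F(p)\le3\alpha$, with basin weakly equivalent to $R$. It remains to show that $R\simeq X(\N)$, which will also show that $R$ is nonempty.

The map $R\to Q$ has the section given by $x_a=S_+p_i/|\nu_i|$ for $a\in\nu_i$. Indeed, this state has $y_a\le(1-\eps)x_a$ and $x_a\le S_+/m\le\xi$, so it lies in $P$. The fibers of $R\to Q$ are convex, so $R\simeq Q$.

Finally, consider the replicator flow $dp_i/dt=p_i(F-\varphi_i)$, familiar from the maximum clique problem \cite{Bomze}. It fixes $X(\N)$ pointwise and satisfies $dF/dt=-2\sum_ip_i(\varphi_i-F)^2$. Lemma~\ref{lem:gap}, applied to the subgraph induced by the support of $p$, shows that this is negative on $Q\setminus X(\N)$. The flow therefore carries $Q$, within itself, into any given neighborhood of $X(\N)$. A subcomplex of the simplex is a strong deformation retract of arbitrarily small neighborhoods, so $Q\simeq X(\N)$.
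\end{proof}

\section{Some applications}\label{sec:applications}

\subsection{The clique chain and the clique grids}

The clique networks of \cite{nerve} have $m=5$ and feedback sets of size $4$, and their nerves are triangle-free. Theorem~\ref{thm:majority} applies to them for all legal parameters.

At the standard values $\eps=\frac14$, $\delta=\frac12$ and $\theta=1$, equation \eqref{eq:level} holds with $\lambda=\frac13$. Give each neuron of $\nu_i$ the same initial rate $u\in[0.25,0.26]$, and set all other rates to zero. Then $v_i=5-15u$, each out-neighbor has $v_j=5-18.75u$, and all other inputs are negative. Out-degrees in these examples are at most two, so $v\in K_i$. These initial states lie in the basin, and their trajectories follow a walk that starts at $i$ at time zero.

For the chain of ten cliques in \cite[Figure 3]{nerve}, the only admissible pair is $(10,\emptyset)$. A trajectory started in this way at $\nu_1$ therefore visits all ten cliques in order and converges to the stable fixed point on $\nu_{10}$. The same holds for a chain of any length.

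The grid $\N_1$ of \cite[Section 5.2]{nerve} has four rows and five columns, with edges pointing down and to the right. An extra edge closes the bottom row into a terminal cycle. There are $20$ vertices and $32$ edges, so the basin is homotopy equivalent to a wedge of $13$ circles. It contains a periodic orbit that follows the bottom cycle, and almost every trajectory in it eventually follows that cycle forever. It also contains exactly twelve fixed points, one saddle for each vertex of out-degree two. None of them is supported on the bottom row alone.

The grid $\N_2$ omits the edge $15\to20$, which makes vertex $15$ a sink. Its basin contains twelve saddles and one stable fixed point. Almost every trajectory in it either converges to that fixed point or eventually follows the bottom cycle. These are the two behaviors reported in \cite{nerve}.

\subsection{Fixed points and the topology of the nerve}

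In Theorem~\ref{thm:majority}, the fixed points at a vertex of out-degree $d\ge1$ have total index
\[
\sum_{q=2}^d\binom dq(-1)^{q-1}=1-d,
\]
and a sink contributes $1$. The sum over all vertices is $\chi(\N)$, as the Poincar\'e--Hopf theorem requires. This explains the tension between the splitting condition and the homotopy equivalence. For an acyclic nerve, that condition confines the fixed points to the components at the sinks \cite{nerve}. A basin with the homotopy type of a nerve of negative Euler characteristic needs enough saddles to account for it, and majority feedback supplies them at the branch vertices.

Theorem~\ref{thm:flag} can also be used to build networks with a prescribed topology. Given a finite simplicial complex of positive dimension, let $\N$ be the $1$-skeleton of its barycentric subdivision, oriented by increasing dimension. Then $X(\N)$ is the subdivided complex, and $\N$ has no directed cycle. Take $m\ge48(\Delta+1)^{7/2}$ and feedback sets of size $m-1$. For all legal parameters, this one graph has an attractor whose basin is homotopy equivalent to the given complex, and on which the most strongly driven component moves only along directed edges.

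\section{Conclusion}

For clique covers with a triangle-free nerve, a strict majority of feedback is exactly what is needed to guarantee a basin with the homotopy type of the nerve. Under this condition, the nerve also determines the fixed points in that basin and constrains all its trajectories, for every legal choice of parameters. With denser connections, the topological statement extends to clique complexes of any dimension and to components that do not synchronize.

Several questions remain. The $5$-star networks of \cite[Section 5.2]{nerve} have sparse components, and our theorems do not cover them. We have described one basin, and we have not shown that almost every initial state belongs to it. In Theorem~\ref{thm:flag} we control the direction in which the leading component can move, but we do not prove that it must eventually move. Theorem~\ref{thm:dense} makes no claim about direction. It would also be interesting to find the exact feedback threshold for nerves with cliques of a given size.

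\end{document}
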